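\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{\underline{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Rate-Loss Region for Polynomial Regression with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver fits a polynomial to data whose inputs it observes as side information and whose outputs reach it in compressed form. A theorem of Wei, Mary, and Dupraz states that every positive coding rate suffices to reach the minimum expected generalization error. This paper gives a short, self-contained proof. The encoder rounds the first $\sqrt n$ samples and discards the others, and the receiver applies ridge regression. The only limit theorem used is the law of large numbers. The scheme is deterministic, has rate zero, and needs no knowledge of the source distribution. The absence of a trade-off between reconstruction and regression follows at once.
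\end{abstract}

\begin{IEEEkeywords}
Source coding, side information, generalization error, ridge regression, zero-rate compression
\end{IEEEkeywords}

\section{Introduction}
When data are compressed in order to train a predictor, the receiver does not need to reconstruct every sample. It is then natural to ask how much rate the learning task requires on its own.

For parameter estimation, this question goes back to~\cite{zhang,ahlswede}; the survey~\cite{han} also covers inference at zero rate. For prediction, Raginsky~\cite{raginsky} bounded the generalization error in terms of a conditional distortion-rate function. This bound was improved for linear regression in~\cite{wei23}. Wei, Mary, and Dupraz~\cite[Theorem~1]{wei24} then found that, for polynomial regression, compression at any positive rate costs nothing asymptotically. More general regression models are treated in~\cite{wei24b}, again through Wyner--Ziv coding.

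The proof in~\cite{wei24} has two parts. First, a Gaussian test channel is implemented by universal binning, adapted from~\cite{draper}. Second, the ordinary least squares (OLS) estimator is analyzed through Ruhe's trace inequality and an eigenvalue perturbation lemma. This second part requires the expectation of an inverse Gram matrix, which is delicate to control~\cite{mourtada} and can be infinite (see Section~\ref{sec:ols}).

This paper proves the same theorem without either part. The theorem asks for no speed of convergence, so a vanishing fraction of the samples is enough. These few samples can be described almost exactly at zero rate, and rounding replaces the coding theorem. A ridge term then bounds the inverse matrix deterministically, and no estimate of a smallest eigenvalue is needed.

The ingredients are classical. Spending all the bits on part of a block is the usual time-sharing idea, and quantizers whose range grows with the sample size are common, \emph{e.g.},~\cite{hill}. Ridge regression goes back to Hoerl~\cite{hoerl}. Its error decomposition~\eqref{eq:split} is standard, and appears for instance in the elementary analysis of~\cite{mourtada_rosasco} for bounded inputs and uncompressed outputs. Comparing the empirical and true Gram matrices is also standard~\cite{caponnetto}. Our contribution is to combine these ideas into a complete proof, which invokes no result from these works.

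Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:asymptotic} contains the whole proof. Section~\ref{sec:finite} records a consequence at finite blocklength. Section~\ref{sec:remarks} explains why the moment condition and the ridge term are needed.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Vectors are bold, matrices are bold and underlined, and $\mat{I}$ is the identity. We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm. The indicator of an event $\set{A}$ is $1_{\set{A}}$, and $\log$ is in base $2$.

\subsection{Source definitions}
Fix $k\geq 1$ and let $\vec{Y}^\star=[1,Y,\dots,Y^{k-1}]^T$. As in~\cite{wei24}, the source $X$ and the side information $Y$ satisfy
\begin{equation}\label{eq:model}
X=\vec{\beta}^T\vec{Y}^\star+N,
\end{equation}
where $\vec{\beta}\in\mathbb{R}^k$ is unknown and $N$ is independent of $Y$, with mean $0$ and variance $\sigma^2$. In~\cite{wei24}, $N$ is Gaussian and $Y$ is centered; we need neither property. Set
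\[
\mat{\tilde\Sigma}=\E[\vec{Y}^\star\vec{Y}^{\star T}],
\qquad
\tau=\E\|\vec{Y}^\star\|^2 .
\]
These quantities are taken to be finite, that is, $\E[Y^{2k-2}]<\infty$. This condition is implicit in~\cite{wei24}, which works with the same matrix, and the theorem fails without it (see Section~\ref{sec:moment}). The distribution of $Y$ is otherwise arbitrary, and $\mat{\tilde\Sigma}$ may be singular.

\subsection{Polynomial regression}
The training pairs $(X_i,Y_i)$, $1\leq i\leq n$, and the test pair $(\tilde X,\tilde Y)$ are independent copies of $(X,Y)$. The learner sees $\vec{Z}=(\vec{U},\vec{Y})$, where $\vec{Y}=[Y_1,\dots,Y_n]^T$ and $\vec{U}$ is a coded version of $\vec{X}=[X_1,\dots,X_n]^T$. It outputs a polynomial of degree less than $k$, with coefficient vector $\hat{\vec{\beta}}$. For $\vec{v}\in\mathbb{R}^k$, let
\begin{equation}\label{eq:Q}
Q(\vec{v})=\E[(\vec{v}^T\vec{Y}^\star)^2]
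=\vec{v}^T\mat{\tilde\Sigma}\vec{v}\leq\tau\|\vec{v}\|^2 .
\end{equation}
Since the test noise is centered and independent of $(\tilde Y,\vec{Z})$, the generalization error for the squared loss is
\begin{equation}\label{eq:G}
G_n=\E\big[(\tilde X-\hat{\vec{\beta}}^T\tilde{\vec{Y}}^\star)^2\,\big|\,\vec{Z}\big]
=\sigma^2+Q(\hat{\vec{\beta}}-\vec{\beta}).
\end{equation}
In particular, the minimum expected loss is $L^\star=\sigma^2$.

\subsection{Coding scheme}
We use the following definitions from~\cite{wei24}.

\begin{definition}
A scheme at rate $R$ consists, for each $n$, of an encoder mapping $\vec{X}$ to one of $M_n$ messages, a decoder mapping the message and $\vec{Y}$ to a sequence $\vec{U}$ of length $n$, and a learner mapping $(\vec{U},\vec{Y})$ to $\hat{\vec{\beta}}$, with $\limsup_{n}\frac1n\log M_n\leq R$.
\end{definition}

\begin{definition}
The pair $(R,\delta)$ is achievable if some scheme at rate $R$ satisfies $\limsup_{n}\E[G_n]\leq L^\star+\delta$.
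\end{definition}

\section{Asymptotic bound on the rate-loss function}\label{sec:asymptotic}

\subsection{Rate-loss region}

\begin{theorem}\label{thm:main}
For sources following~\eqref{eq:model}, the pair $(R,0)$ is achievable for every $R\geq0$. A single deterministic scheme, which depends only on $n$ and $k$, achieves it for all such sources.
\end{theorem}

The case of $R>0$ and Gaussian noise is~\cite[Theorem~1]{wei24}, where the encoder is in addition given $\sigma^2$.

\subsection{Proof of Theorem~\ref{thm:main}: Achievability scheme}
Let $m=\lfloor\sqrt n\rfloor$ and $\lambda=m^{-1/3}$. Let $\set{A}$ be the event that $|X_i|\leq m$ for all $i\leq m$, and set
\[
U_i=\begin{cases}
\lfloor mX_i\rfloor/m & \text{if $i\leq m$ and $\set{A}$ occurs,}\\
0 & \text{otherwise.}
\end{cases}
\]
The encoder sends the integers $mU_1,\dots,mU_m\in[-m^2,m^2]$. Thus $M_n=(2m^2+1)^m$ and $\frac1n\log M_n\to0$. With $\mat{\Sigma}=\frac1m\sum_{i=1}^m\vec{Y}_i^\star\vec{Y}_i^{\star T}$, the learner outputs the ridge estimate
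\begin{equation}\label{eq:ridge}
\hat{\vec{\beta}}=(\mat{\Sigma}+\lambda\mat{I})^{-1}\frac1m\sum_{i=1}^mU_i\vec{Y}_i^\star .
\end{equation}
As $\mat{\Sigma}$ is positive semidefinite, the inverse always exists and has norm at most $1/\lambda$.

Substituting $U_i=\vec{\beta}^T\vec{Y}_i^\star+N_i+(U_i-X_i)$ into~\eqref{eq:ridge} gives $\hat{\vec{\beta}}-\vec{\beta}=\vec{W}-\vec{B}$, where
\begin{equation}\label{eq:split}
\begin{aligned}
\vec{W}&=(\mat{\Sigma}+\lambda\mat{I})^{-1}\frac1m\sum_{i=1}^m(N_i+U_i-X_i)\vec{Y}_i^\star,\\
\vec{B}&=\lambda(\mat{\Sigma}+\lambda\mat{I})^{-1}\vec{\beta}.
\end{aligned}
\end{equation}

We first bound the noise term $\vec{W}$. On $\set{A}$, we have $|U_i-X_i|\leq1/m$ for $i\leq m$, so that
\[
\lambda\|\vec{W}\|\leq\Big\|\frac1m\sum_{i=1}^mN_i\vec{Y}_i^\star\Big\|
+\frac1{m^2}\sum_{i=1}^m\|\vec{Y}_i^\star\| .
\]
The first term on the right has mean square $\sigma^2\tau/m$, because the vectors $N_i\vec{Y}_i^\star$ are independent and centered. The second has mean square at most $\tau/m^2\leq\tau/m$. Hence, by~\eqref{eq:Q},
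\begin{equation}\label{eq:noise}
\E[1_{\set{A}}\,Q(\vec{W})]\leq\frac{2\tau^2(\sigma^2+1)}{m\lambda^2}
=2\tau^2(\sigma^2+1)\lambda .
\end{equation}

The bias term satisfies $\|\vec{B}\|\leq\|\vec{\beta}\|$ and
\[
\vec{B}^T\mat{\Sigma}\vec{B}\leq\vec{B}^T(\mat{\Sigma}+\lambda\mat{I})\vec{B}
=\lambda\vec{B}^T\vec{\beta}\leq\lambda\|\vec{\beta}\|^2 .
\]
Adding $\vec{B}^T(\mat{\tilde\Sigma}-\mat{\Sigma})\vec{B}$ yields
\begin{equation}\label{eq:bias}
Q(\vec{B})\leq\big(\lambda+\|\mat{\tilde\Sigma}-\mat{\Sigma}\|\big)\|\vec{\beta}\|^2 .
\end{equation}

Finally, $\set{A}$ fails with probability at most $m\,\Prob[|X|>m]\leq\E[X^2]/m$, and in that case $\hat{\vec{\beta}}=\vec{0}$. On $\set{A}$, we use $Q(\vec{W}-\vec{B})\leq2Q(\vec{W})+2Q(\vec{B})$. Then~\eqref{eq:G}, \eqref{eq:noise} and~\eqref{eq:bias} give
\begin{equation}\label{eq:final}
\begin{aligned}
\E[G_n]-\sigma^2\leq{}&\frac{Q(\vec{\beta})\,\E[X^2]}{m}+4\tau^2(\sigma^2+1)\lambda\\
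&+2\big(\lambda+\E\|\mat{\tilde\Sigma}-\mat{\Sigma}\|\big)\|\vec{\beta}\|^2 .
\end{aligned}
\end{equation}
By the law of large numbers, averages of i.i.d.\ integrable variables converge in $L^1$ to their mean. Applied to each of the $k^2$ entries of $\mat{\Sigma}$, this shows that $\E\|\mat{\tilde\Sigma}-\mat{\Sigma}\|\to0$. Since $m\to\infty$ and $\lambda\to0$, the right-hand side of~\eqref{eq:final} tends to $0$, and the theorem is proved.\hfill$\blacksquare$

\subsection{Trade-off between reconstruction and regression}
Because the scheme has rate zero, the conclusion of~\cite[Corollary~1]{wei24} follows without computing any rate-distortion function.

\begin{corollary}
If a sequence of codes at rate $R$ reconstructs $\vec{X}$ with asymptotic distortion $D$, then some sequence of codes at the same rate achieves both distortion $D$ and $\E[G_n]\to L^\star$.
\end{corollary}
\begin{IEEEproof}
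Append the message of Theorem~\ref{thm:main} to that of the reconstruction code. This adds $O(\sqrt n\log n)=o(n)$ bits.
\end{IEEEproof}

\section{Non-asymptotic rate-loss bound}\label{sec:finite}
Following~\cite{wei24}, let $R(n,l,\varepsilon)$ be the infimum of $\frac1n\log M_n$ over the codes of length $n$ with $\Prob[G_n\geq l]\leq\varepsilon$. The derivation of~\eqref{eq:final} is valid for every integer $1\leq m\leq n$. Its right-hand side, which we call $\delta_m$, does not depend on $n$ and tends to $0$ as $m\to\infty$.

\begin{corollary}
Let $l>\sigma^2$ and $0<\varepsilon<1$, and fix $m$ such that $\delta_m\leq\varepsilon(l-\sigma^2)$. For all $n\geq m$,
\[
R(n,l,\varepsilon)\leq\frac{m\log(2m^2+1)}{n}.
\]
\end{corollary}
\begin{IEEEproof}
Apply Markov's inequality to $G_n-\sigma^2\geq0$.
\end{IEEEproof}

We have not optimized $\delta_m$. In particular, \eqref{eq:final} does not give the order $1/n$ for $\E[G_n]-\sigma^2$ that is displayed within the proof in~\cite{wei24}. That order is not part of the theorem, and for OLS it requires further assumptions, as shown below.

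\section{Remarks on the assumptions and the scheme}\label{sec:remarks}
Neither remark is used in the proof of Theorem~\ref{thm:main}.

\subsection{The moment condition is necessary}\label{sec:moment}
Suppose that $\E[Y^{2k-2}]=\infty$, and consider any scheme that does not depend on $\vec{\beta}$. Let $h_{n,j}(\vec{Y})$ be the coefficient of $y^{k-1}$ that it outputs at blocklength $n$ on receiving message $j$. The distributions of these countably many variables do not depend on $\vec{\beta}$, and together they have at most countably many atoms. Choose the true leading coefficient $\beta_{k-1}$ outside this set. Then, for every $n$, the learned and true polynomials almost surely differ by a polynomial of degree exactly $k-1$. Hence $G_n=\infty$ almost surely, although $L^\star=\sigma^2$.

\subsection{The ridge term cannot simply be dropped}\label{sec:ols}
The expected error of OLS is known to be sensitive to concentration of the inputs near a hyperplane~\cite{mourtada}. For an explicit instance, take $k=2$, $\sigma>0$, and a symmetric $Y$ with
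\[
\Prob[|Y|\leq t]=\frac{1}{1+\ln(1/t)},\qquad 0<t\leq1 .
\]
This variable is bounded, centered and has no atoms, so OLS is almost surely defined for $n\geq2$. Given $\vec{Y}$, the OLS slope has variance at least $\sigma^2/\sum_iY_i^2$, whether it is computed from $\vec{X}$ or from the rescaled output of the test channel of~\cite{wei24}. Here $\mat{\tilde\Sigma}=\mathrm{diag}(1,\E[Y^2])$. Restricting to the event that $|Y_i|\leq t$ for all $i$, we obtain for OLS
\[
\E[G_n]-\sigma^2\geq\frac{\sigma^2\,\E[Y^2]}{n\,t^2\,(1+\ln(1/t))^n}.
\]
Letting $t\to0$ shows that $\E[G_n]=\infty$ for every $n\geq2$.

The last step of the proof in~\cite{wei24}, which passes from an almost sure bound on $\mathrm{Tr}(\mat{\tilde\Sigma}\,\mat{\Sigma}^{-1})$ to a bound on its expectation, therefore needs an additional hypothesis on $Y$. Theorem~\ref{thm:main} shows that the statement itself does not.

\section{Conclusion}
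Rounding a few samples and applying ridge regression reaches the minimum expected generalization error of polynomial regression at rate zero. This proves the theorem of~\cite{wei24} without a test channel, binning, or moments of an inverse Gram matrix. The proof uses the polynomial structure only through $\E\|\vec{Y}^\star\|^2<\infty$, so it applies unchanged to any finite family of square-integrable features.

\end{document}
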